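# Time Series Clustering Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Estimating the cluster tree from polynomially many series

# Abstract

A panel of $n$ series, each recording $s$ variables at $d$ dates, can be clustered by flattening the series into vectors and estimating the cluster tree of their density. The known guarantees for this approach need $n$ to be exponential in $d$. We prove that polynomially many series suffice when the population is a mixture of boundedly many non-parametric hidden Markov models. We assume that the transition densities are Lipschitz and bounded above and below, and that the mixing weights are bounded below. The components need not be stationary, unimodal, separated or identifiable. For $C$ Markov components, the minimax rate in $n$ is $n^{-1/(2+2s)}$ instead of $n^{-1/(2+sd)}$, and the number of series required lies between $d^{(2C-1)(1+2s)}$ and $d^{(2C-1)(2+2s)}$, all up to logarithmic factors.

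# 1. Introduction and Motivation

An economic panel may report the profits, employment and capital of many firms over hundreds of months. We would like to group the firms by their whole histories without imposing a parametric model. Waltz (2024) flattens each history into a point of $[0,1]^{sd}$ and applies DBSCAN (Ester *et al.*, 1996), obtaining consistency for the cluster tree at the rate

$$\left(\frac{\log n}{n}\right)^{1/(2+sd)}.\tag{1}$$

That paper concludes that $d$ must be kept small. Indeed, (1) tends to zero only if $d=o(\log n)$. Changing the algorithm is not enough, since (1) is essentially optimal over all Lipschitz densities (Wang *et al.*, 2019).

That analysis, however, never uses the order of the dates. In many time series models, the dependence between dates passes through a state, observed or hidden, which gradually forgets its past. We ask whether this structure makes the same tree estimable for long series, and we show that it does. There are four contributions.

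1. We prove that a mixture of such models is determined at every path, up to a small *relative* error, by approximate knowledge of its marginals at a few dates.
2. For Markov components, we estimate the whole tree with error of order $d^{2C-1}n^{-1/(2+2s)}$, up to logarithms. A lower bound shows that the exponent of $n$ is optimal and that the exponent of $d$ is optimal within a factor of at most $4/3$.
3. For hidden Markov components, we obtain error of order $d\,n^{-\kappa}$, up to logarithms, with $\kappa>0$ independent of $d$.
4. We show that the tree has at most $C$ deep branches, however large $d$ is.

Section 2 reviews earlier work, Section 3 explains the problem, and Section 4 gives the model. Section 5 states the results, and Section 6 draws their consequences for the choice of $d$. All proofs follow the conclusion.

# 2. Review of relevant literature

## 2.1 Consistency results for density clustering

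The consistency problem goes back to Hartigan (1981). Chaudhuri and Dasgupta (2010) gave finite-sample bounds for the cluster tree and showed that exponential dependence on the dimension is unavoidable in general. Sriperumbudur and Steinwart (2012) and Wang *et al.* (2019) obtained rates for DBSCAN. Faster rates are known for data on a low-dimensional manifold (Balakrishnan *et al.*, 2013; Jiang, 2017). The densities studied here are positive on the whole $sd$-dimensional cube, so those results do not apply.

## 2.2 Mixtures of time series and structured densities

One line of work recovers which process generated each series (Khaleghi *et al.*, 2016; Kausik *et al.*, 2023; Khalifa, 2026). This is a different target, and it requires the processes to be distinguishable from a single path.

A second line gives dimension-independent rates for density estimation in $L^1$. Vandermeulen and Ledent (2021) treat mixtures of product densities. Vandermeulen *et al.* (2024) obtain the rate $n^{-1/(2+r)}$, up to logarithms, for a Markov random field whose cliques have size at most $r$.

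Closest to our method is the work of Chen and Moitra (2019), who bound the total variation distance between mixtures of product distributions by differences of low-order moments. Kwon *et al.* (2023, 2024) prove related total variation bounds for mixtures of Markov decision processes. We borrow from this work the induction that eliminates one component at a time. Total variation does not control a cluster tree, as Section 3.3 shows. What we add is relative error at every path, including exponentially unlikely ones, and a separate argument for hidden states.

# 3. Preliminaries

## 3.1 Notation

Let $\mathcal S=[0,1]^s$ carry the uniform norm, and let $[d]=\{1,\dots,d\}$. A path is a point $x=(x_1,\dots,x_d)\in\mathcal S^d$. For $B\subset[d]$, let $x_B$ be its restriction to the dates in $B$. For a function $F$ on $\mathcal S^d$, the marginal $F_B$ is obtained by integrating out the other dates. We abbreviate $F_B(x_B)$ to $F(x_B)$, so that $F(x_\emptyset)=\int F$. Put

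$$\Delta_R(F,x)=\max_{|B|\le R}|F(x_B)|.$$

Throughout, $n,d\ge2$, and $c_s$ denotes constants depending only on $s$.

## 3.2 Density clustering

The clusters of a density $p$ at level $\lambda$ are the connected components of $L_p(\lambda)=\{p\ge\lambda\}$. Together they form the cluster tree. The *merge height* $m_p(x,y)$ is the supremum of the levels at which $x$ and $y$ lie in one cluster.

**Definition 3.2.1.** *The distance between the trees of two positive densities is*

$$\mathcal D(p,p')=\sup_{x,y\in\mathcal S^d}|\log m_p(x,y)-\log m_{p'}(x,y)|.$$

This is the merge distortion of Eldridge *et al.* (2015) on a logarithmic scale. We use that scale because the density of a long series ranges over values exponentially large and small in $d$. Inclusion of level sets gives

$$\mathcal D(p,p')\le\|\log p-\log p'\|_\infty.\tag{2}$$

An estimated tree is *Hartigan consistent* if the following holds for any two distinct clusters at a common level: the smallest estimated clusters containing their respective sample points are disjoint with probability tending to one.

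## 3.3 Intuition

Consider the density $g(y)=\frac34+|y^{(1)}-\frac12|$ on $\mathcal S$, where $y^{(1)}$ is the first coordinate. With $\alpha=(5/6)^d$, the density $1-\alpha+\alpha\prod_tg(x_t)$ is within $\alpha$ of the uniform density in total variation. Yet its peak exceeds $(25/24)^d$, and just below the peak it has $2^d$ clusters. So a tree can depend on paths that no sample of polynomial size comes near. The example also shows why the mixing weights must be bounded below.

We therefore have to extrapolate from marginals at a few dates, which can be estimated, to the density of an arbitrary path. The difference between two mixtures is a signed combination of components. We reveal the path one date at a time. At each date, we cancel the component that gives the highest likelihood to the part already revealed. This is the "follow the leader" rule of online learning (see Kalai & Vempala, 2005). Following the leader never does better than the best single component in hindsight, so relative errors add up instead of multiplying.

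# 4. Setup

Fix $\Lambda\ge2$, $A\ge4$, an integer $C\ge1$ and $\pi_*\in(0,1]$.

**Definition 4.0.1.** *A* hidden Markov component *is a density of the form*

$$\mu(x)=\int_{[0,1]^d}q_1(z_1,x_1)\prod_{t=2}^dq_t(z_t,x_t\mid z_{t-1},x_{t-1})\,dz.$$

*Each $q_t$ is measurable, is a probability density in $(z_t,x_t)$, takes values in $[\Lambda^{-1},\Lambda]$, and is $A$-Lipschitz in each of its $x$ arguments. The component is* Markov *if no $q_t$ depends on the $z$ variables.*

No regularity in $z$ is required, so $z_t$ can encode a finite regime or a continuous latent vector. The transitions may change arbitrarily from date to date, which allows any number of structural breaks.

Let $\mathcal H$ be the class of mixtures $p=\sum_i\pi_i\mu_i$ of at most $C$ hidden Markov components with all $\pi_i\ge\pi_*$. Let $\mathcal M\subset\mathcal H$ be the subclass with Markov components.

The paths $x^1,\dots,x^n$ are drawn independently from $p$. We observe versions $\hat x^1,\dots,\hat x^n\in\mathcal S^d$ satisfying

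$$\max_i\|\hat x^i-x^i\|_\infty\le\eta.$$

These errors may be dependent or adversarial. They represent pre-treatment, such as the kernel smoothing in Waltz (2024), and $\eta=0$ means exact observation. The estimator may use $\eta$ and the constants defining the class. Set

$$h=\left(\frac{\log(nd)}n\right)^{1/(2+2s)}+\sqrt\eta,$$

and assume $h\le1/2$.

We need the following standard form of filter stability (cf. Atar & Zeitouni, 1997). Put $\rho=(\Lambda^2-1)/(\Lambda^2+1)$.

**Lemma 4.0.1.** *Let $\mu$ be a hidden Markov component, $V\subset[t-1]$, and $r\ge0$ an integer. Then $\mu(x_t\mid x_V)\in[\Lambda^{-1},\Lambda]$ and*

$$\left|\log\mu(x_t\mid x_V)-\log\mu(x_t\mid x_{V\cap[t-r,t]})\right|\le4\rho^r\log\Lambda.$$

*In particular, $\Lambda^{-|B|}\le\mu(x_B)\le\Lambda^{|B|}$ for every $B$.*

# 5. Results

## 5.1 The estimator

An ordinary histogram for $r$ dates converges at the rate for dimension $sr$. We do better by combining histograms on a sparse grid, in the manner of Smolyak (1963).

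Let $B=\{t_1<\dots<t_r\}$ and $j\in\{0,1,\dots\}^r$. Partition $\mathcal S^r$ into boxes whose $u$-th factor is a dyadic cube of side $2^{-j_u}$. For a measure or density $\nu$, let $H_j\nu(y)$ be the mass of the box containing $y$, divided by its volume. Set $H_j=0$ if $j$ has a negative entry, and define

$$D_j=\sum_{e\in\{0,1\}^r}(-1)^{e_1+\dots+e_r}H_{j-e},\qquad |j|_*=\max\Big\{\sum_{u\text{ odd}}j_u,\ \sum_{u\text{ even}}j_u\Big\}.$$

**Definition 5.1.1.** *Given $R\ge1$ and a class $\mathcal P\in\{\mathcal M,\mathcal H\}$, let $J=\lfloor\log_2(1/h)\rfloor$.*

1. *For each $B$ with $1\le|B|\le R$, compute $\tilde p_B=\sum_{|j|_*\le J}D_j\hat\nu_B$, where $\hat\nu_B$ is the empirical measure of $\hat x^1_B,\dots,\hat x^n_B$.*
2. *Choose $\hat p\in\mathcal P$ for which $\max_{1\le|B|\le R}\|\hat p_B-\tilde p_B\|_\infty$ is within $h$ of its infimum.*
3. *Return the cluster tree of $\hat p$.*

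Step 1 has finitely many possible outcomes, so Step 2 raises no question of measurability.

**Lemma 5.1.1.** *Let $p\in\mathcal P$ and $K_0=c_s\Lambda^4A$. With probability at least $1-1/n$, for every $\tau\in(0,1]$,*

$$\max_{|B|\le R}\|\hat p_B-p_B\|_\infty\le3(K_0/\tau)^Rh^{1-\tau}.$$

## 5.2 Markov components

The following inequality takes us from a few dates to all of them. Its proof uses no smoothness.

**Theorem 5.2.1.** *Let $\mu_1,\dots,\mu_k$ be Markov components, and let $F=\sum_iw_i\mu_i$ with arbitrary real $w_i$. For every path $x$,*

$$|F(x)|\le(2\Lambda^9d)^{k-1}\,\Delta_{2k-2}(F,x)\,\max_i\mu_i(x).$$

Applying it to $p-\hat p$ gives our first main result.

**Theorem 5.2.2.** *Use Definition 5.1.1 with $\mathcal P=\mathcal M$ and $R=4C-2$. Suppose that*

$$\varepsilon:=\pi_*^{-1}\left(c_s\Lambda^{17}A^2\,d\,\log^2(1/h)\right)^{2C-1}h\le1.$$

*Then for every $p\in\mathcal M$, with probability at least $1-1/n$,*

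$$\mathcal D(\hat p,p)\le\|\log\hat p-\log p\|_\infty\le\varepsilon.$$

The bound is polynomial in $\Lambda$ and $A$ as well. The required sample size therefore stays polynomial if they grow like powers of $d$.

No method does much better, even at locating a single split of the tree.

**Theorem 5.2.3.** *Let $d\ge4C-1$, $\pi_*\le4^{1-C}$ and $\eta=0$. There are paths $x\ne y$ such that every estimator of $\log m_p(x,y)$ errs by at least*

$$c\,\min\left\{1,\left(\frac{d^{(2C-1)(1+2s)}}n\right)^{1/(2+2s)}\right\}$$

*with probability at least $1/4$ under some $p\in\mathcal M$. Here $c>0$ depends only on $C$ and $s$.*

## 5.3 Introducing hidden states

With a hidden state, no bounded window separates past from future. A component can then be cancelled only approximately, and the resulting error can swamp the others. We replace the induction by a separation of scales, an idea used for Gaussian mixtures by Moitra and Valiant (2010). At a suitable scale, any two components either nearly agree outside a few short stretches of time, or differ in many widely spaced windows.

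**Theorem 5.3.1.** *There is an integer $N=N(k,\Lambda)$ with the following property. Let $\mu_1,\dots,\mu_k$ be hidden Markov components, and let $F=\sum_iw_i\mu_i$ with $|w_i|\le1$. For every path $x$ and integer $\ell\ge1$,*

$$|F(x)|\le N\left(d\rho^\ell+e^{N\ell}\Delta_{N\ell}(F,x)\right)\max_i\mu_i(x).$$

This gives our second main result.

**Theorem 5.3.2.** *There are $K,\kappa>0$, depending only on $(s,C,\Lambda,A,\pi_*)$, such that the following holds whenever $\varepsilon:=Kdh^\kappa\le1$. Use Definition 5.1.1 with $\mathcal P=\mathcal H$ and the value $R=O(\log(1/h))$ given in the proof. Then for every $p\in\mathcal H$, with probability at least $1-1/n$,*

$$\mathcal D(\hat p,p)\le\|\log\hat p-\log p\|_\infty\le\varepsilon.$$

**Corollary 5.3.1.** *On the event in Theorem 5.2.2 or 5.3.2, any two clusters of $L_p(\lambda)$ that have not merged at level $e^{-2\varepsilon}\lambda$ lie in disjoint estimated clusters. This holds for all $\lambda$ simultaneously. In particular, both estimators are Hartigan consistent for fixed $d$ as $n\to\infty$ and $\eta\to0$.*

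# 6. Practical considerations for the choice of $d$

Take $\eta=0$ and fix the constants of the class, with $\pi_*\le4^{1-C}$. Let $n^*(d)$ be the number of series needed to estimate every tree in $\mathcal M$ to a small fixed accuracy with probability $0.9$. Theorems 5.2.2 and 5.2.3 give

$$d^{(2C-1)(1+2s)}\ \lesssim\ n^*(d)\ \lesssim\ d^{(2C-1)(2+2s)}(\log d)^{O(1)}.$$

For $\mathcal H$, the requirement is again polynomial. Doubling the length of the series thus multiplies the sufficient sample size by a bounded factor, whereas under (1) it roughly squares it.

The number of clusters need not settle down as $d$ grows. The single component $\prod_tg(x_t)$ already has $2^d$ of them near its peak. Such clusters are shallow, for the same reason that a domain wall in a one-dimensional spin chain costs bounded energy.

**Theorem 6.0.1.** *For every $d$, every $p\in\mathcal H$ and every $\lambda>0$, the set $L_p(\lambda)$ meets at most $C$ clusters of $L_p(\pi_*\Lambda^{-12}\lambda)$.*

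Pruning the tree by a fixed factor in height therefore leaves at most $C$ clusters at each level, and that factor does not depend on $d$.

# 7. Conclusion and Discussion

Temporal structure changes the cost of estimating the flattened cluster tree from exponential to polynomial in the length of the series. No dates need be discarded, and the mixture components need not be recoverable. Three questions remain open.

1. Our results concern sample size. We do not give an efficient algorithm for Step 2 or Step 3 of Definition 5.1.1.
2. The two exponents for $n^*(d)$ differ by the factor $(2+2s)/(1+2s)$. For hidden states, our proof gives a very small $\kappa$, and its best value is unknown.
3. Smooth curves sampled ever more finely do not have transition densities bounded below, and are not covered. It would be useful to know how far that assumption can be relaxed.

# Proofs

**Lemma 4.0.1.** Put $W_u=(z_u,x_u)$. Given any set of earlier observations, the predictive density of $W_u$ is an average of values of $q_u$, so it lies in $[\Lambda^{-1},\Lambda]$. Integrating over $z_u$ gives the first claim, and the chain rule gives the last.

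For positive functions, let $\theta(f,f')=\log\sup(f/f')+\log\sup(f'/f)$. By Birkhoff (1957), an integral operator with kernel in $[\Lambda^{-1},\Lambda]$ contracts $\theta$ by the factor $\tanh(\frac14\log\Lambda^4)=\rho$.

Assume $t-r\ge2$, since otherwise the two conditioning sets coincide. Consider the predictive densities of $W_{t-r}$ with and without the observations in $V\cap[t-r-1]$. They are at $\theta$-distance at most $4\log\Lambda$.

Up to normalisation, both are then updated by the same $r$ operators. The operator at date $u$ integrates against $q_{u+1}$ over $z_u$, and also over $x_u$ if $u\notin V$. The two predictive densities of $W_t$ are therefore at distance at most $4\rho^r\log\Lambda$. Both integrate to one, so their log-ratio obeys the same bound. Integrating over $z_t$ finishes the proof. ∎

**Lemma 5.1.1.** Fix $B=\{t_1<\dots<t_r\}$ with $1\le r\le R$.

*Bias.* We first show that

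$$\|D_jp_B\|_\infty\le(4\Lambda^4A)^r\,2^{-|j|_*}.\tag{3}$$

It suffices to treat one component $\mu$. The operator $D_j$ is a tensor product of $r$ operators, each of norm at most $2$. If $j_u\ge1$, the $u$-th of them averages differences $f(y_u)-f(y_u')$ with $\|y_u-y_u'\|_\infty\le2^{1-j_u}$.

The variable $x_{t_u}$ enters the integrand of Definition 4.0.1 only through $G_u=q_{t_u}q_{t_u+1}$, where $q_{d+1}=1$. Since $G_u\ge\Lambda^{-2}$ and $G_u$ is $2\Lambda A$-Lipschitz in that variable,

$$|G_u(y_u)-G_u(y_u')|\le4\Lambda^3A\,2^{-j_u}G_u(y_u).$$

Dates with odd $u$ are not adjacent, so their factors $G_u$ involve disjoint sets of $q$'s. The mixed difference of the integrand over the odd $u$ with $j_u\ge1$ therefore factorises. It is at most $\prod_u4\Lambda^3A\,2^{-j_u}$ times the integrand at $y$.

Now integrate out $z$ and the dates outside $B$, use $\mu_B\le\Lambda^r$, and apply the remaining operators. This gives (3) with the odd sum in place of $|j|_*$. The same argument applies to the even sum, which proves (3).

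Since $|j|_*\ge\frac12\sum_uj_u$, we have

$$\sum_j2^{-\tau|j|_*}\le(1-2^{-\tau/2})^{-r}\le(4/\tau)^r.\tag{4}$$

Thus $\sum_jD_jp_B$ converges absolutely. Its partial sums over $\{0,\dots,m\}^r$ equal $H_{(m,\dots,m)}p_B$, so by continuity its sum is $p_B$. As $2^{-J-1}<h$, the terms with $|j|_*>J$ contribute at most $(16\Lambda^4A/\tau)^Rh^{1-\tau}$.

*Sampling and observation error.* A box $Q$ with $|j|_*\le J$ has sides at least $h$ and volume $v\ge h^{2s}$. Let $Q^+$ be the closed box enlarged by $\eta$ on each side, and $Q^-$ the open box shrunk by $\eta$. The count of observed paths in $Q$ lies between the counts of true paths in $Q^-$ and $Q^+$. Since $\eta\le h^2$, the true probabilities satisfy

$$P(Q^+)\le(2^s\Lambda)^Rv,\qquad P(Q^+\setminus Q^-)\le(4^s\Lambda)^Rhv.$$

There are at most $(2d)^R$ sets $B$, at most $(J+1)^R\le n^R$ indices $j$ for each, and at most $h^{-2s}\le n$ boxes for each index. Put $\xi=6R\log(nd)$. By Bernstein's inequality, the empirical frequency of every $Q^\pm$ is within $\sqrt{2P(Q^\pm)\xi/n}+\xi/n$ of its probability, except on an event of probability at most $4(2d)^Rn^{R+1}e^{-\xi}\le1/n$.

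By the definition of $h$, we have $\xi/(nv)\le6Rh^2$. Outside the exceptional event, it follows that

$$\|H_j\hat\nu_B-H_jp_B\|_\infty\le(c_s\Lambda)^Rh\quad\text{whenever }|j|_*\le J.$$

Each $D_j$ involves at most $2^R$ such histograms. By (4), at most $(4/\tau)^Rh^{-\tau}$ indices have $|j|_*\le J$. Adding the bias, we get $\|\tilde p_B-p_B\|_\infty\le(K_0/\tau)^Rh^{1-\tau}$. Since $p$ is a candidate in Step 2, the triangle inequality proves the lemma. ∎

**Theorem 5.2.1.** Fix $x$. For $1\le T\le d$ and $B\subset[T-1]$, write $\mu_i^T(B)=\mu_i(x_B\mid x_T)$. Also put $\mu_i^{d+1}(B)=\mu_i(x_B)$. For any $T\le d+1$ and any real weights, let

$$F^T(B)=\sum_iw_i\mu_i^T(B),\qquad\Delta=\max_{B\subset[T-1],\ |B|\le2k-2}|F^T(B)|.$$

We prove by induction on $k$ that

$$|F^T([T-1])|\le(2\Lambda^9d)^{k-1}\Delta\max_i\mu_i^T([T-1]).\tag{5}$$

The theorem is the case $T=d+1$. If $k=1$, then $\Delta=|w_1|$ and (5) holds. The case $T=1$ is also immediate.

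Let $k,T\ge2$. For $2\le t<T$, put $c_{i,t}=\mu_i^T(\{t-1,t\})/\mu_i^T(\{t-1\})$. By Bayes' formula and Lemma 4.0.1, all the numbers $c_{i,t}$, and all $\mu_i^T(\{t\})$ with $1\le t<T$, lie in $[\Lambda^{-3},\Lambda^3]$. For $B\subset[t-2]$, the Markov property gives

$$\mu_i^T(B\cup\{t-1\})=\mu_i^T(\{t-1\})\,\mu_i^{t-1}(B),\qquad\mu_i^T(B\cup\{t-1,t\})=c_{i,t}\,\mu_i^T(B\cup\{t-1\}).\tag{6}$$

Let $M_t=\max_i\mu_i^T([t])$. Given $t\ge2$, choose a leader $j$ attaining $M_{t-1}$. Then

$$M_t\ge c_{j,t}M_{t-1}.\tag{7}$$

Define $w_i'=w_i(c_{i,t}-c_{j,t})\mu_i^T(\{t-1\})$, so that $w_j'=0$. By (6), for every $B\subset[t-2]$,

$$\sum_{i\ne j}w_i'\mu_i^{t-1}(B)=F^T(B\cup\{t-1,t\})-c_{j,t}F^T(B\cup\{t-1\}).$$

When $|B|\le2k-4$, the right side is at most $2\Lambda^3\Delta$ in absolute value. The left side involves only $k-1$ components, so the induction hypothesis applies with $t-1$ in place of $T$. Moreover, (6) and (7) give $\max_i\mu_i^{t-1}([t-2])\le\Lambda^3M_{t-1}\le\Lambda^6M_t$. Hence

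$$|F^T([t])-c_{j,t}F^T([t-1])|\le2\Lambda^9(2\Lambda^9d)^{k-2}\Delta\,M_t.$$

Dividing by $M_t$ and using (7) once more,

$$\frac{|F^T([t])|}{M_t}\le\frac{|F^T([t-1])|}{M_{t-1}}+2\Lambda^9(2\Lambda^9d)^{k-2}\Delta.$$

Finally, $|F^T([1])|/M_1\le\Lambda^3\Delta$. Summing over $t\le T-1\le d$ proves (5). ∎

**Theorem 5.2.2.** The difference $F=p-\hat p$ is a combination of at most $2C$ components. Each is at most $\pi_*^{-1}\max(p,\hat p)$ at every path. Lemma 5.1.1 with $\tau=1/\log_2(1/h)$ gives

$$\Delta_{4C-2}(F,x)\le6\left(K_0\log_2(1/h)\right)^{4C-2}h\quad\text{for all }x.$$

For a suitable $c_s$, Theorem 5.2.1 now yields $|p-\hat p|\le\frac\varepsilon2\max(p,\hat p)$. Therefore $|\log p-\log\hat p|\le-\log(1-\varepsilon/2)\le\varepsilon$, and (2) applies. ∎

**Theorem 5.2.3.** We use moment matching, as is usual for mixtures (e.g., Heinrich & Kahn, 2018). Put $k=2C-1$ and $N=\lfloor(d-1)/2\rfloor$, so that $N\ge\max(k,d/4)$. Let

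$$\delta=\min\left\{\frac1{2N},\ (2^{k+2}nN^k)^{-1/(k(2+2s))}\right\}.$$

With $\mathbf 1=(1,\dots,1)$, define

$$\varphi(y)=\left(1-4\|y/\delta-\tfrac14\mathbf 1\|_\infty\right)_+-\left(1-4\|y/\delta-\tfrac34\mathbf 1\|_\infty\right)_+.$$

This function is supported in $[0,\delta]^s$, has integral zero and is $4/\delta$-Lipschitz. Also $\max\varphi=\|\varphi\|_\infty=1$. Put $\psi_l=\varphi(x_{2l})\varphi(x_{2l+1})$. With $g$ as in Section 3.3, the density

$$g(x_1)\prod_{l=1}^N(1+\theta\delta\psi_l)$$

is a Markov component for every $\theta\in[0,1]$.

Let $G$ put mass $2^{1-k}\binom ki$ on $\theta=i/k$ for each odd $i\in\{0,\dots,k\}$, and let $G'$ do the same for even $i$. Both are probability measures with $C$ atoms of mass at least $4^{1-C}$. Write the resulting members of $\mathcal M$ as $p=g(x_1)f$ and $p'=g(x_1)f'$.

The number $b_j=\int\theta^j\,d(G-G')$ is a positive multiple of a $k$-th forward difference of $\theta^j$. Thus $b_j=0$ for $j<k$, $b_k>0$, and $0\le b_j\le1$ for all $j$. Expanding the product,

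$$f-f'=\sum_{S\subset[N],\ |S|\ge k}b_{|S|}\,\delta^{|S|}\prod_{l\in S}\psi_l.\tag{8}$$

Under Lebesgue measure, the $\psi_l$ are independent and centred, with variance at most $\delta^{2s}$. The atom of $G'$ at zero gives $f'\ge2^{1-k}$. Consequently

$$\chi^2(p\,\|\,p')\le2^{k-1}\sum_{j\ge k}\binom Nj\delta^{(2+2s)j}\le2^{k+1}(N\delta^{2+2s})^k\le\frac1{2n}.$$

By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation.

Let $\zeta\in\mathcal S^{d-1}$ have every entry equal to $\frac\delta4\mathbf 1$. All $\psi_l$ equal one there, so $\zeta$ maximises both $f$ and $f'$. Take $x=(\mathbf 0,\zeta)$ and $y=(\mathbf 1,\zeta)$. Every connected set containing both contains a point with $g(x_1)=3/4$, and along the segment between them $g(x_1)\ge3/4$. Hence $m_p(x,y)=\frac34f(\zeta)$ and $m_{p'}(x,y)=\frac34f'(\zeta)$.

By (8), $f(\zeta)-f'(\zeta)\ge b_k(N\delta/k)^k$, while $f(\zeta)\le(1+\delta)^N\le2$. The two log merge heights therefore differ by at least $\frac12b_kk^{-k}(N\delta)^k$, where

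$$(N\delta)^k=\min\left\{2^{-k},\ \left(\frac{N^{k(1+2s)}}{2^{k+2}n}\right)^{1/(2+2s)}\right\}.$$

An estimate with error less than half this difference identifies the hypothesis. Any test between the two hypotheses fails with probability at least $1/4$ under one of them. ∎

**Theorem 5.3.1.** Fix $x$ and write $\mu_i(B)=\mu_i(x_B)$. We may assume $d\rho^\ell\le1$, since $|F|\le k\max_i\mu_i$ in any case. Below, $K$ may change from line to line. Both $K$ and the constants in $O(\cdot)$ depend only on $k$ and $\Lambda$. In particular, they do not depend on the integer $b\ge12$, which is fixed in Step 4.

*Step 1: choosing a scale.* For a pair $i\ne j$ and an integer $r\ge1$, let

$$E_{ij}(r)=\left\{t\in[d]:|\log\mu_i(I)-\log\mu_j(I)|>\rho^r\text{ for some }I\subset[t-r,t]\cap[d]\right\}.$$

This set increases with $r$. Define

$$a_0=0,\qquad a_{q+1}=k^2a_q+k,\qquad a^*=a_{k^2},\qquad M=k^2a^*+1.$$

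For $0\le m\le M$, put $r_m=b^m\ell$ and $g_m=b^{2M-m}\ell$. Let $P_{ij}(m)$ be the largest number of points of $E_{ij}(r_m)$ that are pairwise more than $g_m$ apart. It is non-decreasing in $m$.

The sum over pairs of $\min(P_{ij}(m),a^*)$ is an integer between $0$ and $k^2a^*$. So for some $m<M$, none of its terms changes from $m$ to $m+1$. There are fewer than $k^2$ pairs, so for some $q<k^2$, no $P_{ij}(m)$ lies strictly between $a_q$ and $a_{q+1}$. Every pair is therefore either

- *near*, meaning $P_{ij}(m+1)\le a_q$, or
- *far*, meaning $P_{ij}(m)\ge a_{q+1}$.

Write $r=r_m$, $r'=br$, $g'=g_{m+1}$ and $g=bg'$. Then $\ell\le r\le r'\le g'\le b^{2M}\ell$.

Let $S$ be the union of the sets $E_{ij}(r')$ over near pairs, and put

$$U=[d]\cap\bigcup_{t\in S}[t-r',t].$$

Every point of $E_{ij}(r')$ is within $g'$ of a point of a maximal separated subset. Hence $U$ is covered by at most $k^2a_q$ intervals of diameter $3g'$. In particular, $|U|\le Kg'$.

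*Step 2: components within a group.* Call a connected component of the graph of near pairs a *group*. Fix a group $G$ and an element $o\in G$. By the triangle inequality,

$$|\log\mu_i(I)-\log\mu_o(I)|\le k\rho^{r'}\quad\text{for }i\in G,\ t\in[d]\setminus S,\ I\subset[t-r',t]\cap[d].\tag{9}$$

For $V=[d]$ or $V=U$, the chain rule and Lemma 4.0.1 give

$$\log\mu_i(V)=\sum_{t\in V}\log\mu_i(x_t\mid x_{V\cap[t-r',t-1]})+O(d\rho^{r'}).$$

By (9), each term with $t\notin S$ is the same for $i$ and $o$, up to $2k\rho^{r'}$. By the definition of $U$, each term with $t\in S$ is the same for $V=[d]$ and $V=U$. With $\gamma=\mu_o([d])/\mu_o(U)$, it follows that

$$\mu_i([d])=\gamma\,\mu_i(U)\,e^{O(d\rho^\ell)}\qquad(i\in G).\tag{10}$$

*Step 3: isolating a group.* For $j\notin G$, the pair $(o,j)$ is far. We successively choose dates $t_j\in E_{oj}(r)$, each more than $g/3$ from $U$ and from the dates already chosen. To see that this is possible, note that the forbidden dates are covered by fewer than $k^2a_q+k=a_{q+1}$ intervals of diameter at most $3g'+2g/3\le g$. Each such interval contains at most one of the $a_{q+1}$ separated points of $E_{oj}(r)$.

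Let $I_j\subset[t_j-r,t_j]$ witness that $t_j\in E_{oj}(r)$. Then $|\mu_o(I_j)-\mu_j(I_j)|\ge\Lambda^{-r-1}\rho^r$. Define

$$\sigma_i=\prod_{j\notin G}\left(\mu_i(I_j)-\mu_j(I_j)\right).$$

Since $t_j\notin S$, (9) applies to each $I_j$. We obtain

$$\sigma_i=0\ \ (i\notin G),\qquad|\sigma_o|\ge e^{-Kr},\qquad|\sigma_i-\sigma_o|\le e^{Kr}\rho^{r'}\ \ (i\in G).\tag{11}$$

Now put

$$T_i=\sum_{Y\subset G^c}\mu_i\Big(U\cup\bigcup_{j\in Y}I_j\Big)\prod_{j\in G^c\setminus Y}\left(-\mu_j(I_j)\right).$$

The sets appearing here have at most $Kg'$ elements, and the coefficients do not depend on $i$. If $N\ge Kb^{2M}$ and $\Delta=\Delta_{N\ell}(F,x)$, then

$$\Big|\sum_iw_iT_i\Big|\le e^{Kr}\Delta.\tag{12}$$

The sets $U$ and $I_j$ are pairwise more than $g/3-r\ge g/4$ apart. Apply the chain rule and Lemma 4.0.1 with window $\lfloor g/4\rfloor$. For any union of these sets, the logarithm of its density differs from the sum of the logarithms for its parts by $O(g'\rho^{g/4})$. Both that density and the product of the parts' densities are at most $e^{Kg'}$. Expanding $\sigma_i$ therefore gives

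$$|T_i-\mu_i(U)\sigma_i|\le e^{Kg'}\rho^{g/4}.\tag{13}$$

Combine (11), (12) and (13), divide by $|\sigma_o|$, and use $\mu_i(U)\ge e^{-Kg'}$. The result is

$$\Big|\sum_{i\in G}w_i\mu_i(U)\Big|\le\left(e^{Kg'}\Delta+(e^K\rho^{b/4})^{g'}+(e^K\rho^b)^r\right)\max_{i\in G}\mu_i(U).$$

*Step 4: conclusion.* Fix $b\ge12$ so large that $e^K\rho^{b/4}\le\rho$ for the constant $K$ in the last display. The bracket is then at most $e^{Kg'}\Delta+2\rho^\ell$. Multiplying by $\gamma$ and using (10),

$$\Big|\sum_{i\in G}w_i\mu_i([d])\Big|\le K\left(e^{Kg'}\Delta+d\rho^\ell\right)\max_i\mu_i([d]).$$

Sum over the at most $k$ groups. Since $g'\le b^{2M}\ell$, the theorem follows for a large enough $N(k,\Lambda)$. ∎

**Theorem 5.3.2.** Take $N=N(2C,\Lambda)$, repeating components with zero weight if there are fewer than $2C$. Set

$$c=\frac1{4N\log(2eK_0)},\qquad\ell=\lfloor c\log(1/h)\rfloor,\qquad R=N\ell,\qquad\kappa=\min\{\tfrac14,\ c\log(1/\rho)\}.$$

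Then $\rho^\ell\le\rho^{-1}h^\kappa$. If $K>1/\rho$, the condition $\varepsilon\le1$ therefore forces $\ell\ge1$. Lemma 5.1.1 with $\tau=1/2$ gives, for every $x$,

$$e^R\Delta_R(p-\hat p,x)\le3(2eK_0)^Rh^{1/2}\le3h^{1/4}.$$

By Theorem 5.3.1, for $K$ large enough,

$$|p-\hat p|\le\frac N{\pi_*}\left(d\rho^\ell+3h^{1/4}\right)\max(p,\hat p)\le\frac\varepsilon2\max(p,\hat p).$$

Conclude as in the proof of Theorem 5.2.2. ∎

**Corollary 5.3.1.** The first claim follows from

$$L_p(\lambda)\subset L_{\hat p}(e^{-\varepsilon}\lambda)\subset L_p(e^{-2\varepsilon}\lambda).$$

For the second, two distinct clusters at level $\lambda$ remain distinct at some lower level. Otherwise they would lie in a decreasing intersection of compact connected sets, which would be a connected subset of $L_p(\lambda)$. Since $\varepsilon\to0$, the first claim eventually applies to them. ∎

**Theorem 6.0.1.** Let $\mu$ be a component. The densities of $(z_{t+1},x_{t+1})$ with and without conditioning on $x_{\le t}$ both lie in $[\Lambda^{-1},\Lambda]$. Hence

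$$\Lambda^{-2}\le\frac{\mu(x)}{\mu(x_{\le t})\,\mu(x_{>t})}\le\Lambda^2.$$

Let $y$ maximise $\mu$. Applying this bound four times,

$$\mu(y_{\le t},x_{>t})\,\mu(x_{\le t},y_{>t})\ge\Lambda^{-8}\mu(x)\mu(y).$$

The second factor on the left is at most $\mu(y)$, so $\mu(y_{\le t},x_{>t})\ge\Lambda^{-8}\mu(x)$.

Move from $x$ to $y$ along straight segments, changing one date at a time in chronological order. Changing one date alters $\mu$ by a factor of at most $\Lambda^4$, so $\mu\ge\Lambda^{-12}\mu(x)$ along the whole route. Each non-empty set $\{\mu_i\ge\lambda\}$ thus lies in a single cluster of $L_p(\pi_*\Lambda^{-12}\lambda)$. There are at most $C$ such sets, and they cover $L_p(\lambda)$. ∎
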